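# The Extension Complexity of Partial Order Polytopes: Height, Width and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random preference model confines binary choice probabilities to a polytope whose vertices are the admissible preferences. For linear, weak and interval orders on $n$ alternatives, network flows give extended formulations of size $2^{O(n)}$, far below the number of vertices. We show that this saving disappears when transitivity is the only requirement. The partial order polytope has extension complexity $2^{\Theta(n^2)}$, which is exponential in its dimension. The lower bound persists for semidefinite formulations, for orders of height three, and when every choice probability may be off by $10^{-4}$. We also obtain extension complexity $2^{\Theta(n(w+\log n))}$ for orders of width at most $w$, where $3\le w\le n$, and $2^{\Theta(kn\log n)}$ for orders represented by $k$ utility functions, where $2\le k\le n^{1-\delta}$ and $\delta>0$ is fixed. In all these cases, listing the admissible preferences is optimal up to a polynomial. The thresholds of height three, width three and two utility functions are sharp.

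## 1. Introduction

A person who faces the same choice twice need not choose the same way twice. Theories of preference must therefore take a probabilistic form before they can be tested. In a *random preference model*, each choice reflects a preference drawn from an unknown distribution on a prescribed family of relations. The resulting choice probabilities form a polytope. Such models have become a principal tool in the debate on whether preferences are transitive (Tversky, 1969; Regenwetter, Dana and Davis-Stober, 2011).

Davis-Stober, Doignon, Fiorini, Glineur and Regenwetter (2018) expressed four of these polytopes as projections of network flow polytopes. Their extended formulations have size $2^{O(n)}$ for linear, weak and interval orders, and $2^{O(n\log n)}$ for semiorders. All four models assume much more than transitivity, because they place the alternatives on a single scale. Someone who prefers one option to another only when it is better on each of several attributes is transitive, yet may violate all four.

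The model of transitive strict preference as such is the *partial order polytope* (Müller, 1996; Fiorini, 2003; Doignon and Rexhep, 2016). It has the linear order polytope as a face, so its extended formulations have size $2^{\Omega(n)}$ (Fiorini et al., 2015; Maksimenko, 2017). Listing all partial orders gives size $2^{n^2/4+O(n)}$ (Kleitman and Rothschild, 1975). We know of no earlier result that narrows the gap between these two orders of growth.

We prove that the upper one is correct. We then ask whether bounding the height, the width or the dimension of the preferences helps. Table 1 summarizes the answers.

| Admissible preferences | log of number of vertices | log of extension complexity |
|---|---|---|
| linear orders (known) | $\Theta(n\log n)$ | $\Theta(n)$ |
| height $\le2$ | $\Theta(n^2)$ | $O(n)$ |
| width $\le2$ | $\Theta(n\log n)$ | $O(n\log\log n)$ |
| all partial orders, or height $\le h$ with $h\ge3$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
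| width $\le w$, with $3\le w\le n$ | $\Theta(n(w+\log n))$ | $\Theta(n(w+\log n))$ |
| dimension $\le k$, with $2\le k\le n^{1-\delta}$ | $\Theta(kn\log n)$ | $\Theta(kn\log n)$ |

*Table 1. The last three rows hold for both linear and semidefinite formulations. The constants in the last row depend on $\delta>0$.*

Polytopes with 0/1 vertices and extension complexity exponential in their dimension exist by counting (Rothvoß, 2013). Göös, Jain and Watson (2018) gave explicit examples within a logarithmic factor in the exponent. Exponential lower bounds for semidefinite formulations appeared recently (OpenAI, 2026; Kothari and Lin, 2026; arXiv:2612.35578). The last of these papers constructs stable set and knapsack polytopes for which the bound is exponential in the dimension. Those examples depend on a specially designed graph or list of item sizes, whereas the partial order polytope depends on $n$ alone.

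A reduction that spends one alternative per variable can only give $2^{\Omega(n)}$. To reach $2^{\Omega(n^2)}$, we store variables in a constant fraction of all *pairs* of alternatives. Our gadgets then move whole rows and columns of a matrix at once, and they complement a matrix only by transposing it. The main work is to build a hard instance under these restrictions.

Section 2 defines the models and states the theorems. Section 3 collects the general tools, and Section 4 contains the three constructions. Section 5 discusses statistical consequences, Section 6 proves the upper bounds, and Section 7 lists open questions.

## 2. Models of Transitive Preferences and their Polytopes

Let $S$ be a set of $n$ alternatives and $S\star S$ the set of ordered pairs of distinct alternatives. A relation $R$ has the characteristic vector $x^R\in\{0,1\}^{S\star S}$. We read $a\,R\,b$ as "$a$ is below $b$". Logarithms are binary, $[m]=\{1,\dots,m\}$, and a statement in square brackets stands for its truth value.

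A *partial order* is an irreflexive and transitive relation. Its *height* is the largest size of a chain, and its *width* is the largest size of an antichain. It has *dimension* at most $k$ if it is an intersection of $k$ linear orders (Dushnik and Miller, 1941). Equivalently, there are injective utility functions $u_1,\dots,u_k$ with
$$a\,R\,b\iff u_s(a)<u_s(b)\text{ for all }s\in[k].$$
This is a multi-utility representation (see Ok, 2002).

Let $P^n_{\rm PO}$ be the convex hull of the characteristic vectors of all partial orders on $S$. Restricting the height, width or dimension to be at most $h$, $w$ or $k$ gives the polytopes $P^n_{\rm H}(h)$, $P^n_{\rm W}(w)$ and $P^n_{\rm D}(k)$. Allowing all transitive relations gives the larger polytope $P^n_{\rm TR}$.

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set maps affinely onto $P$. For a convex set $Q$, let $\operatorname{sxc}(Q)$ be the least $r$ such that $Q$ is an affine image of an affine section of the cone of positive semidefinite (psd) $r\times r$ matrices. For a polytope $P$,
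$$\operatorname{sxc}(P)\le\operatorname{xc}(P)\le\text{number of vertices of }P.\tag{1}$$

In the next three theorems, $c>0$ is an absolute constant and $n$ exceeds an absolute constant.

**Theorem 1 (Height).** *Every convex set $Q$ with*
$$P^n_{\rm H}(3)\subseteq Q\subseteq P^n_{\rm TR}+[-10^{-4},10^{-4}]^{S\star S}$$
*satisfies $\operatorname{sxc}(Q)\ge2^{cn^2}$. In particular, this holds for $Q=P^n_{\rm PO}$.*

**Theorem 2 (Width).** *Let $3\le w\le n$. Every convex set $Q$ with $P^n_{\rm W}(w)\subseteq Q\subseteq P^n_{\rm PO}$ satisfies $\operatorname{sxc}(Q)\ge2^{cn(w+\log n)}$.*

**Theorem 3 (Dimension).** *For $2\le k\le n$, we have $\operatorname{sxc}(P^n_{\rm D}(k))\ge2^{ckn\log(2n/k)}$.*

Two observations will be used throughout. First, deleting alternatives projects each of our polytopes onto its counterpart for a smaller $n$, and projections do not increase sxc. It is therefore enough for a construction to use *at most* $n$ alternatives. Second, if an affine function is nonnegative on a face, requiring it to vanish defines a face again. We build faces by sequences of such steps.

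## 3. Lower Bounds through Parity Systems

### 3.1. The concept of a semidefinite factorization

We rely on the following standard consequence of conic duality (Yannakakis, 1991; Gouveia, Parrilo and Thomas, 2013; Fiorini et al., 2015).

**Proposition 1.** *Let $\operatorname{sxc}(Q)=r$. One can assign a psd matrix of order $r+1$ to each point $p\in Q$, and to each affine function $g$ nonnegative on $Q$, so that $g(p)$ is the trace of the product of the two matrices.*

For $I\subseteq[N]$ and $z\in\{\pm1\}^N$, put $\chi_I(z)=\prod_{i\in I}z_i$. By a *pseudo-expectation of order $D$* we mean a linear functional $\widetilde{\mathbb E}$ on the real functions on $\{\pm1\}^N$ such that $\widetilde{\mathbb E}\,1=1$, $|\widetilde{\mathbb E}\chi_I|\le1$ for all $I$, and $\widetilde{\mathbb E}(u^2)\ge0$ for every polynomial $u$ of degree at most $D$.

For a *table* $y\in\{\pm1\}^{N\times q}$ and a *pointer* $\alpha\in[q]^N$, let $y[\alpha]=(y_{i,\alpha(i)})_{i\in[N]}$.

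**Proposition 2.** *Let $f:\{\pm1\}^N\to[0,F]$ satisfy $\widetilde{\mathbb E}f\le-1$ for some pseudo-expectation of order $D$. Let $\mathcal A$ contain at least half of all pointers. Suppose that psd matrices of order $r$ satisfy*
$$f(y[\alpha])=\operatorname{tr}(A_\alpha B_y)$$
*for all $\alpha\in\mathcal A$ and all tables $y$. Then*
$$r\ge\frac{q^{D/4}}{2^{N+2}F}.$$

The passage from pseudo-expectations to semidefinite lower bounds is due to Lee, Raghavendra and Steurer (2015), and exponential bounds are obtained in the 2026 papers cited above. We claim no novelty for this step. We give a proof because we need it for prescribed functions $f$ and for growing $q$.

Put $L=q^{1/4}$. For $z=\pm1$, let $V_z=\binom{I}{zI/L}$, where $I$ is an identity matrix. The Frobenius norm is written $\|\cdot\|_F$.

**Lemma 1.** *Let $B(u)$, for $u\in\{\pm1\}^q$, be psd matrices of order $r$. There are psd matrices $B'(1),\dots,B'(q)$ of order $2r$ such that, under uniform distributions,*
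$$\mathbb E[B(u)\mid u_a=z]=V_z^\top B'(a)V_z,\qquad \mathbb E_a\|B'(a)\|_F^2\le\mathbb E_u\|B(u)\|_F^2.$$

*Proof.* Let $\bar B=\mathbb EB(u)$ and $B_a=\mathbb E[u_aB(u)]$. The two conditional expectations are $\bar B\pm B_a$. Write their psd square roots as $C\pm K$, with $C$ and $K$ symmetric. Then
$$\bar B=C^2+K^2,\qquad B_a=CK+KC.$$
Set $B'(a)=(C\ \ LK)^\top(C\ \ LK)$. The first assertion follows from $(C\ \ LK)V_z=C+zK$.

Using $\operatorname{tr}K^4\le\operatorname{tr}(\bar BK^2)$, we get
$$\|B'(a)\|_F^2=\|\bar B+(L^2-1)K^2\|_F^2\le\|\bar B\|_F^2+(L^4-1)\operatorname{tr}(\bar BK^2).$$
Since $C+K$ and $K(C-K)K$ are psd,
$$0\le\operatorname{tr}\big((C+K)K(C-K)K\big)=\operatorname{tr}(CKCK)-\operatorname{tr}K^4.$$
Hence
$$\|B_a\|_F^2=2\operatorname{tr}(C^2K^2)+2\operatorname{tr}(CKCK)\ge2\operatorname{tr}(\bar BK^2).$$
It follows that $\|B'(a)\|_F^2\le\|\bar B\|_F^2+q\|B_a\|_F^2$. Average over $a$ and apply Bessel's inequality. ∎

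*Proof of Proposition 2.* Restrict all matrices to the range of $\sum_\alpha A_\alpha$ and change basis, so that the average of the $A_\alpha$ over $\mathcal A$ is the identity. Then $\operatorname{tr}A_\alpha$ has average at most $r$, and $\|B_y\|_F\le\operatorname{tr}B_y\le F$.

Apply Lemma 1 to the first row of the table, for each value of the other rows. Apply it to the resulting matrices for the second row, and so on. The matrices $V_z$ do not depend on the table, so later averages commute with them. We obtain psd matrices $B^*(\alpha)$, with blocks indexed by $I,J\subseteq[N]$, such that
$$\mathbb E[B_y\mid y[\alpha]=z]=\sum_{I,J}L^{-|I|-|J|}\chi_I(z)\chi_J(z)B^*_{IJ}(\alpha).$$
The average of $\|B^*(\alpha)\|_F^2$ is at most $F^2$ over all pointers, and thus at most $2F^2$ over $\mathcal A$. So some $\alpha\in\mathcal A$ has
$$\operatorname{tr}A_\alpha/r+\|B^*(\alpha)\|_F^2/(2F^2)\le2.$$

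Fix this $\alpha$ and put $\Gamma_{IJ}=\operatorname{tr}(A_\alpha B^*_{IJ}(\alpha))$. The matrix $\Gamma$ is psd, $\|\Gamma\|_F\le4rF$, and
$$f=\sum_{I,J}L^{-|I|-|J|}\Gamma_{IJ}\chi_I\chi_J.$$
The terms with $|I|,|J|\le D$ add up to a sum of squares of polynomials of degree at most $D$. Therefore
$$-1\ge\widetilde{\mathbb E}f\ge-L^{-D}\sum_{I,J}|\Gamma_{IJ}|\ge-L^{-D}\,2^N\cdot4rF.\qquad∎$$

### 3.2. Parity systems on expanders

A *parity system* consists of equations $\chi_{I_e}(z)=b_e$, with $b_e=\pm1$. For a set $U$ of equations, $\partial U$ denotes the symmetric difference of the sets $I_e$ with $e\in U$. The next lemma is the construction of Grigoriev (2001) and Schoenebeck (2008).

**Lemma 2.** *Let $D\ge1$, and suppose that $|\partial U|\ge|U|$ whenever $|U|\le4D$. Then some pseudo-expectation of order $D$ satisfies $\widetilde{\mathbb E}\chi_{I_e}=b_e$ for all $e$.*

*Proof.* Put $\widetilde{\mathbb E}\chi_{\partial U}=\prod_{e\in U}b_e$ for $|U|\le2D$, and give all other characters the value zero. This is well defined, because $\partial$ is injective on these sets.

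For sets $I,J$ of size at most $D$, write $I\sim J$ if $I\triangle J=\partial U$ with $|U|\le2D$. This relation is transitive. Indeed, the symmetric difference of two witnesses has size at most $4D$ and boundary at most $2D$, so it has size at most $2D$.

If $I$ and $J$ lie in the class of $I_0$, then $\widetilde{\mathbb E}(\chi_I\chi_J)=\widetilde{\mathbb E}(\chi_I\chi_{I_0})\widetilde{\mathbb E}(\chi_J\chi_{I_0})$. The matrix of the values $\widetilde{\mathbb E}(\chi_I\chi_J)$ is thus block diagonal, with psd blocks of rank one. ∎

Consider a list of permutations of an $m$-element set, with repetitions allowed. Let $W$ be the average of their permutation matrices, and let $J$ have all entries $1/m$. The list is *$\lambda$-expanding* if $\|W-J\|\le\lambda$ in operator norm. For any matrix satisfying this bound,
$$\sum_{u\in U,\,v\in Y}W(u,v)\le\frac{|U||Y|}m+\lambda\sqrt{|U||Y|}.\tag{2}$$
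A product of $\lambda$-expanding lists, acting coordinatewise, is again $\lambda$-expanding.

**Lemma 3.** *For each $\lambda>0$ there is $d\ge4$ such that every set $[m]$ has a $\lambda$-expanding list of $d$ permutations, each a union of at most $d$ strictly increasing partial maps.*

*Proof.* We use the monotone expanders of Bourgain and Yehudayoff (2013). There are constants $d_0$ and $\gamma>0$ such that every sufficiently large $[m]$ has $d_0$ strictly increasing partial maps to itself under which the images of any set $U$ with $|U|\le m/2$ cover at least $(1+\gamma)|U|$ points.

Complete each map to a permutation by a second increasing piece. For the finitely many remaining $m$, use copies of the cyclic shift instead. Add the inverses and $2d_0$ copies of the identity. By Cheeger's inequality, this list is $\lambda_0$-expanding for a constant $\lambda_0<1$. Finally, take all products of $s$ of its members, where $\lambda_0^s\le\lambda$. Each product has at most $2^s$ increasing pieces. ∎

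Given permutations $\pi_1,\dots,\pi_d$ of an $N$-element set, form a bipartite multigraph in which the edge $(v,t)$ joins the left copy of $v$ to the right copy of $\pi_t(v)$. A *labeling* assigns an element of $[q]$ to each edge. The *view* of a node is the vector in $[q]^d$ of the labels of its edges, indexed by $t$.

**Proposition 3.** *Let the list be $\frac14$-expanding, with $d,N\ge4$, and let $q$ exceed a constant $q_0(d)$. Let $\mathcal F$ be a face of a polytope $P$, and let $Q\subseteq P$ be convex. Suppose that a labeling is associated with each vertex of $\mathcal F$, so that*

1. *each indicator "node $v$ has view $b$" agrees with an affine function on the vertices of $\mathcal F$;*
2. *at least half of all labelings come from vertices lying in $Q$.*

*Then $\operatorname{sxc}(Q)\ge q^{N/32}$.*

*Proof.* Put a sign variable on each of the $dN$ edges. Require the product at one node to be $-1$, and the product at every other node to be $1$. This system is unsatisfiable. Let $f$ be the number of violated equations minus one, so that $0\le f\le2N$.

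By (2), a set $U$ of at most $N$ nodes spans at most $\frac38d|U|$ edges. Hence $|\partial U|\ge d|U|/4\ge|U|$. Lemma 2 gives a pseudo-expectation of order $N/4$ with $\widetilde{\mathbb E}f=-1$.

Regard labelings as pointers. For a fixed table $y$, the value $f(y[\alpha])$ is a sum of functions of single views. It is therefore given by an affine function that is nonnegative on $\mathcal F$. The set $Q\cap\mathcal F$ is an affine section of $Q$. Applying Propositions 1 and 2 to it yields
$$\operatorname{sxc}(Q)+1\ge\frac{q^{N/16}}{2^{dN+3}N},$$
which implies the claim for large $q$. ∎

## 4. Customizing the Lower Bound to Order Polytopes

### 4.1. The case of bounded height

We first explain the obstacle. Fixing $b\,R\,c$ turns transitivity into $x_{ab}\le x_{ac}$, for all $a$ at once. Such inequalities can copy columns of a matrix and form products of entries, but they are monotone. Forbidding $a\,R\,c$ gives $x_{ab}+x_{bc}\le1$. This complements a column, but turns it into a row. An entry and its complement thus end up far apart, and we cannot use them in a common local gadget.

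We instead store a variable and its intended complement separately, with no local consistency check. Transposition guarantees that, globally, exactly half of all stored bits equal one, and this turns out to be enough. The idea of replacing local consistency by global balance comes from Feige's (2002) reduction to minimum bisection.

The construction has two parameters, $\ell$ and $m$. Theorem 1 needs only $\ell=1$, and larger values will serve for Theorem 2.

Let $V=[\ell]\times[m]\times[m]$ be the set of *cells*, and put $N=\ell m^2$. Write $(h,i,j)^\top=(h,j,i)$. For an *array* $X\in\{0,1\}^V$, define
$$X^0(v)=X(v),\qquad X^1(v)=1-X(v^\top).$$
Set
$$\Delta=10^6,\qquad\lambda=\big(31\cdot75\Delta(20\Delta)^4\big)^{-1},$$
and take $\lambda$-expanding lists on $[\ell]$ and on $[m]$ from Lemma 3.

A *move* is a tuple $\sigma=(\varepsilon,\rho,\pi,\pi')$, where $\varepsilon\in\{0,1\}$, the permutation $\rho$ comes from the first list, and $\pi,\pi'$ come from the second. Put
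$$X^\sigma(h,i,j)=X^\varepsilon(\rho(h),\pi(i),\pi'(j)).$$
Let $\sigma(v)$ be the cell of $X$ on which $X^\sigma(v)$ depends.

A *test* $e$ consists of a home cell $v$, five moves $\sigma_1,\dots,\sigma_5$, and a sign $\beta$. Its *score* on a pair of arrays $X_+,X_-$ is
$$\phi_e(X_+,X_-)=\sum_{\substack{\eta\in\{\pm1\}^5\\ \eta_1\cdots\eta_5=\beta}}\ \prod_{s=1}^5X_{\eta_s}^{\sigma_s}(v).$$
If $X_\pm=(1\pm z)/2$ for some $z\in\{\pm1\}^V$, the score is the indicator of the parity equation
$$\prod_{s=1}^5z(\sigma_s(v))=\beta\prod_{s=1}^5(-1)^{\varepsilon_s}.\tag{3}$$

**Lemma 4.** *There is a collection $E$ of tests such that*

1. *$0.9\Delta N\le|E|\le\Delta N$;*
2. *$\sum_{e\in E}\phi_e(X_+,X_-)\le0.6\Delta N$ for all arrays $X_+,X_-$, complementary or not;*
3. *the equations (3) satisfy $|\partial U|\ge|U|$ for every $U\subseteq E$ with $|U|\le\lambda N$.*

*Proof.* Create $\Delta$ tests at each home cell, choosing all moves and signs independently and uniformly. Let $W_0$ be the averaging matrix of the product list on $V$.

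*Scores.* Fix $X_+,X_-$. Put $Z=X_++X_-$ and $Y(v)=(Z(v)-Z(v^\top))/2$. A test at $v$ has expected score
$$\tfrac12\big(1+(W_0Y)(v)\big)^5.$$
The function $Y$ has mean zero and takes values in $[-1,1]$. So $|W_0Y|$ has mean at most $\lambda$. As $(1+t)^5\le1+31|t|$ on $[-1,1]$, the expected total score is at most $(\frac12+16\lambda)\Delta N\le0.55\Delta N$.

Scores lie in $[0,16]$. By Hoeffding's inequality, the total exceeds $0.6\Delta N$ with probability at most $\exp(-\Delta N/51200)$. A union bound over the $4^N$ pairs of arrays shows that property 2 fails with probability less than $1/2$.

*Expansion.* Give each test five *slots*, joined to the cells $\sigma_s(v)$. This defines a bipartite multigraph. The slots choose their cells independently, according to the rows of the doubly stochastic matrix $W=W_0(I+\Theta)/2$, where $\Theta$ is the permutation matrix of transposition. We have $\|W-J\|\le\lambda$.

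Call a set $U$ of $u$ tests *dense* if $1\le u\le\lambda N$, it forms a connected graph together with its neighbors, and it has fewer than $3u$ neighbors. A spanning tree of this graph has fewer than $4u$ edges. At least $u$ further slots of $U$ therefore land in cells of the tree.

There are at most $4^{4u}$ rooted plane trees with fewer than $4u$ edges. For each of them, sum the probability of occurrence over all ways of labeling it with tests, cells and slots. The root contributes a factor $\Delta N$. Since $W$ is doubly stochastic, every edge contributes a factor of at most $5\Delta$. The expected number of trees is thus at most $\Delta N(20\Delta)^{4u}$.

Fix a tree with $u$ tests and fewer than $3u$ cells. By (2), the probabilities that its other slots land in its cells add up to at most
$$5\Delta\big(3u^2/N+\sqrt3\,\lambda u\big)\le25\Delta\lambda u.$$
The probability that $u$ of them do so is at most $(25\Delta\lambda u)^u/u!\le(75\Delta\lambda)^u$. By the choice of $\lambda$, the expected number of dense sets is at most
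$$\Delta N\sum_{u\ge1}31^{-u}=\Delta N/30.$$
With probability at least $2/3$, there are at most $\Delta N/10$ of them.

Choose an outcome for which this bound and property 2 both hold, and delete one test from each dense set. Properties 1 and 2 then hold. Every remaining set $U$ with $|U|\le\lambda N$ has at least $3|U|$ neighbors, as one sees component by component. Since it has $5|U|$ slots, at least $|U|$ neighbors are hit exactly once. This proves property 3. ∎

We now encode scores by partial orders. For a family of arrays $X=(X_1,\dots,X_T)$, a *monomial* is an expression
$$M(X)=\prod_{s=1}^5X_{t_s}^{\sigma_s}(v).$$
The *weight* of an affine function is the sum of the absolute values of its nonconstant coefficients.

**Lemma 5.** *For each $T$ there is a constant $\kappa$ with the following property. On a set of at most $\kappa\ell m$ alternatives, one can associate a partial order $R_X$ with each family $X$, and a family $X(R)$ with each transitive relation $R$, so that*

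1. *$R_X$ has width at most $\kappa m$, and height at most three if $\ell=1$;*
2. *for each monomial $M$ there is an affine function $g_M$ of weight at most $150$ such that*
$$g_M(x^{R_X})=M(X),\qquad g_M(x^R)\le M(X(R))$$
*for all families $X$ and all transitive relations $R$.*

*Proof.* Alternatives come in *groups* of $m$, and $G[i]$ denotes the $i$th member of a group $G$. Whenever a move $\sigma$ appears, $\varepsilon,\rho,\pi,\pi'$ denote its components.

*Lower and upper groups.* For each *stage* $h\in[\ell]$, create lower groups $A^h_{t,0},A^h_{t,1},A^h_*$ and upper groups $C^h_{t,0},C^h_{t,1},C^h_{t,\sigma}$, for all $t\in[T]$ and all moves $\sigma$. The following pairs of groups are *links*. There are no other relations between lower and upper groups.

| Lower group $A$ | Upper group $C$ | $A[i]$ is below $C[j]$ when |
|---|---|---|
| $A^h_{t,\varepsilon}$ | $C^h_{t,\varepsilon}$ | $X_t^\varepsilon(h,i,j)=1$ |
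| $A^h_{t,0}$ | $C^h_{t,1}$ | $i\ne j$ |
| $A^h_{t,1}$ | $C^h_{t,0}$ | always |
| $A^{\rho(h)}_{t,\varepsilon}$ | $C^h_{t,\sigma}$ | $X_t^\varepsilon(\rho(h),i,\pi'(j))=1$ |
| $A^h_*$ | $C^h_{t,\sigma}$ | $X_t^\sigma(h,i,j)=1$ |

For a transitive relation $R$, define $X(R)_t(h,i,j)=1$ exactly when $A^h_{t,0}[i]\,R\,C^h_{t,0}[j]$.

*Gates.* At each stage $h$, add the following middle groups.

- A *product gate* for each five-tuple of pairs $(t_s,\sigma_s)$. Its $j$th member is below all the $C^h_{t_s,\sigma_s}[j]$. It is above those members of $A^h_*$ that are below all of them.
- A *column gate* for each $(t,\sigma)$. Its $j$th member is below $C^h_{t,\sigma}[j]$ and $C^{\rho(h)}_{t,\varepsilon}[\pi'(j)]$. It is above those members of $A^{\rho(h)}_{t,\varepsilon}$ that are below both.
- A *row gate* for each $(t,\sigma)$. Its $i$th member is above $A^h_*[i]$ and $A^{\rho(h)}_{t,\varepsilon}[\pi(i)]$. It is below those members of $C^h_{t,\sigma}$ that are above both.
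- A *reversal gate* for each $t$. Its $j$th member is above $A^h_{t,1}[j]$ and below $C^h_{t,0}[j]$. For each $i$, it is above $A^h_{t,0}[i]$ if $X_t(h,i,j)=1$, and below $C^h_{t,1}[i]$ otherwise.

Everything below a gate member is below everything above it. For the first three kinds this holds by definition, and for reversal gates it follows from the first three lines of the table. We have therefore defined a partial order $R^\circ_X$ of height at most three.

*Checks.* For distinct alternatives $a,b,c$, the functions
$$x_{ab},\qquad1-x_{ab},\qquad\tau(a,b,c)=1-x_{ab}-x_{bc}+x_{ac}$$
take nonnegative integer values on transitive relations. We call them *checks*. All the checks listed below vanish on every $R^\circ_X$.

Let $b$ belong to a column gate, let $c,c'$ be its two upper neighbors, and let $a$ belong to its lower group. If the checks
$$1-x_{bc},\quad1-x_{bc'},\quad\tau(a,b,c),\quad\tau(a,b,c')$$
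vanish, then $x_{ac}=x_{ac'}$. Their total weight is at most $8$. Row gates are symmetric.

Let $b$ be the $j$th member of a reversal gate, and put $a=A^h_{t,0}[i]$, $a'=A^h_{t,1}[j]$, $c=C^h_{t,0}[j]$ and $c'=C^h_{t,1}[i]$. If the checks
$$1-x_{bc},\quad1-x_{a'b},\quad x_{ac'},\quad\tau(a,b,c),\quad\tau(a',b,c'),\quad\tau(a,b,c')$$
vanish, then $x_{a'c'}=x_{bc'}=1-x_{ab}=1-x_{ac}$. Their total weight is at most $12$.

Combine one row gate, one column gate and, if $\varepsilon=1$, one reversal gate. We get a sum of checks, of weight at most $28$, whose vanishing at $x^R$ implies
$$A^h_*[i]\ R\ C^h_{t,\sigma}[j]\iff X(R)^\sigma_t(h,i,j)=1.\tag{4}$$

Now take a monomial $M$ at the cell $(h,i,j)$. Let $\nu_1,\dots,\nu_5$ be these sums for its five factors. Put $a=A^h_*[i]$ and $c_s=C^h_{t_s,\sigma_s}[j]$, and let $b$ be the $j$th member of the corresponding product gate. Define
$$g_M=x_{ab}-\sum_{s=1}^5(1-x_{bc_s})-\sum_{s=1}^5\nu_s.$$
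This function has weight at most $146$ and equals $M(X)$ on $R^\circ_X$. On any transitive relation it is an integer not exceeding one. If it equals one, then $a\,R\,c_s$ and $\nu_s=0$ for all $s$, so (4) gives $M(X(R))=1$. For $\ell=1$, the proof is complete with $R_X=R^\circ_X$.

*Reducing the width.* Partition $[\ell]$ into a bounded number of classes, on each of which every $\rho$ is increasing. This is possible by Lemma 3.

Gather groups that differ only in their stage into *towers*. The groups $A^h_{t,\varepsilon}$, for all $h$, form one tower, and so do the groups $C^h_{t,\varepsilon}$. For every other kind of group, use one tower per class of stages. Within a tower, place each group entirely below those of later stages. Let $R_X$ be the transitive closure of these relations together with $R^\circ_X$.

Each generating relation either advances within a tower or passes to a higher one of the three levels. So $R_X$ is a partial order. It has width $O(m)$, since there are boundedly many towers, each of width $m$.

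Call two groups *adjacent* if they form a link, or if one is a gate and the other occurs in its definition. The functions $g_M$ involve only pairs from adjacent groups. It remains to show that $R_X$ and $R^\circ_X$ agree on such pairs. By construction:

- adjacency between two towers is an increasing partial bijection of their stages;
- all groups in a tower of gates are adjacent to the same towers;
- a lower and an upper group adjacent to the same gate form a link.

Suppose that a path of generating relations leads from a group $G$ to an adjacent group $G'$ and uses a step within a tower. We claim that their towers contain another adjacent pair $(G_1,G_1')$, with $G_1$ no earlier than $G$ and $G_1'$ no later than $G'$. If the path visits two towers, take the pair at which it crosses. If it visits three, take the neighbors, in the two outer towers, of the first gate that it visits. In both cases the new pair contradicts the first property.

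Thus no such path uses a step within a tower, and transitivity of $R^\circ_X$ finishes the proof. ∎

**Proposition 4.** *There is an absolute constant $\kappa$ with the following property. Whenever $N=\ell m^2$ is sufficiently large, there is a family of partial orders on at most $\kappa\ell m$ alternatives such that*

1. *its members have width at most $\kappa m$, and height at most three if $\ell=1$;*
2. *every convex set $Q$ that contains their characteristic vectors, and lies within $10^{-4}$ of $P_{\rm TR}$ in the maximum norm, has $\operatorname{sxc}(Q)\ge2^{N/2}$.*

*Proof.* Take $E$ from Lemma 4 and put
$$f(z)=0.85\Delta N-\sum_{e\in E}\phi_e\Big(\frac{1+z}2,\frac{1-z}2\Big).$$
Then $0\le f\le\Delta N$. Lemma 2 gives a pseudo-expectation of order $\lambda N/4$ with
$$\widetilde{\mathbb E}f=0.85\Delta N-|E|\le-1.$$

Choose a constant $q$ with $q^{\lambda/16}\ge4$. Apply Lemma 5 to families of $T=2q$ arrays $X_{a,\eta}$, with $a\in[q]$ and $\eta=\pm1$. The required partial orders are the $R_X$.

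A pointer $\alpha\in[q]^V$ selects from such a family the two arrays $v\mapsto X_{\alpha(v),\pm}(v)$. Their total score is a sum of at most $16\Delta N$ monomials, whose factors have the form $X^\sigma_{\alpha(\sigma(v)),\eta}(v)$. Let $g_\alpha$ be the sum of the corresponding functions $g_M$.

Lemmas 4 and 5 give $g_\alpha\le0.6\Delta N$ on $P_{\rm TR}$. The weight of $g_\alpha$ is at most $2400\Delta N$, so $g_\alpha\le0.84\Delta N$ on $Q$.

For a table $y$, put $X_{a,\pm}(v)=(1\pm y_{v,a})/2$. Then $x^{R_X}\in Q$, and
$$0.85\Delta N-g_\alpha(x^{R_X})=f(y[\alpha]).$$
Propositions 1 and 2 now give $\operatorname{sxc}(Q)+1\ge2^N/(4\Delta N)$. ∎

*Proof of Theorem 1.* Apply Proposition 4 with $\ell=1$ and $m=\lfloor n/\kappa\rfloor$. ∎

### 4.2. The case of bounded width

Proposition 4 will provide the term $nw$. The term $n\log n$ needs a different construction, because there are only exponentially many unlabeled orders of width three. The information must lie in which alternative occupies which position.

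We supply several alternatives for each possible view, as Cygan et al. (2017) supply copies of vertices in their lower bound for subgraph isomorphism. The way we fit an expander into three chains is related to the layouts of Dujmović, Sidiropoulos and Wood (2016).

**Proposition 5.** *If $Q$ is convex and $P^n_{\rm W}(3)\subseteq Q\subseteq P^n_{\rm PO}$, then $\operatorname{sxc}(Q)\ge2^{\Omega(n\log n)}$.*

*Proof.* Take a $\frac14$-expanding list $\pi_1,\dots,\pi_d$ on $[N]$ from Lemma 3. Put $q=\lfloor(N/4)^{1/(2d)}\rfloor$ and $g=q^d$. For each of the $g$ possible views, create $\lceil4N/g\rceil$ *items* carrying that view.

Items will occupy *places* $0,\dots,2N$. Places $v$ and $N+v$ represent the left and right copies of $v$, and place $0$ holds the unused items.

Let $\Psi$ consist of the identity on $[2N]$ and the increasing pieces of the maps $v\mapsto N+\pi_t(v)$. For $\psi\in\Psi$, define
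$$\varphi(a)=\min\{\psi(b):b\ge a,\ b\in\operatorname{dom}\psi\},\qquad\varphi'(a)=\varphi(a)+[a\in\operatorname{dom}\psi],$$
where $\min\varnothing=\infty$. Both functions are nondecreasing, and
$$[\psi(a)=a']=[\varphi(a)\le a']-[\varphi'(a)\le a'].\tag{5}$$
List all these functions as $\varphi_1,\dots,\varphi_K$, and let $\varphi_0$ be the identity. The number $K$ is bounded.

*The skeleton.* Consider the pairs $(s,a)$, with *layer* $0\le s\le2K+1$ and place $a$. Put $(s,a)\prec(s',a')$ in the following cases:

- $s'=s$ and $a<a'$;
- $s=2t$, $s'=s+1$ and $\varphi_t(a)\le a'$;
- $s'=s+2$ and $a\le a'$;
- $s'\ge s+3$.

Two successive relations that both raise the layer raise it by at least three. Since the $\varphi_t$ are nondecreasing, it follows that $\prec$ is transitive. The residues of the layer modulo three divide the skeleton into three chains.

The alternatives are two *markers* $p^-,p^+$ for each point $p$ of the skeleton, and one copy of each item in each layer. There are $O(N)$ of them. Given an assignment of places to items, replace each point $p=(s,a)$ by a chain consisting of $p^-$, the layer-$s$ copies of the items in place $a$, and $p^+$. Call the result an *intended order*. It has width at most three.

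*The face.* We pass to a face of $P_{\rm PO}$ in three steps.

First, fix the relations among markers as in the intended orders, and require each item copy to be comparable to all markers of its layer. The latter condition makes the valid inequalities $x_{ab}+x_{ba}\le1$ tight. Each copy now lies in a gap of a chain of markers, and the indicators of the gaps are affine. Forbid all gaps except those between some $p^-$ and $p^+$.

The copy of item $\iota$ in layer $s$ then has a place $a_s(\iota)$. Consider copies in different layers, at skeleton points $p$ and $p'$. If $p\prec p'$, the first is below the second by transitivity. Conversely, if the first is below the second, then $p^-$ is below $p'^+$, so $p\prec p'$.

Second, for $(s,s')=(0,1)$ and for $s'=s+2$, require the copy of each item in layer $s$ to be below its copy in layer $s'$. This makes the affine inequalities $a_s(\iota)\le a_{s'}(\iota)$ valid. Make them tight. Each item now has a single place $a(\iota)$, and each indicator $[\varphi_t(a(\iota))\le a(\iota')]$ is a coordinate. By (5), the indicators $[\psi(a(\iota))=a(\iota')]$ are affine.

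Third, use the identity in $\Psi$ to forbid two items from sharing a nonzero place. Then require each nonzero place to be occupied. For each piece $\psi$ of the $t$th map, forbid $\psi(a(\iota))=a(\iota')$ whenever the views of $\iota$ and $\iota'$ differ in coordinate $t$.

At every vertex of the resulting face, the items in the nonzero places carry the views of a labeling. The indicator that a place carries a given view is a sum of gap indicators, so it is affine.

*The available labelings.* A labeling comes from an intended order provided that no view occurs more than $4N/g$ times. In a random labeling, the $N$ left views are independent and uniform, and so are the $N$ right views. By Chebyshev's inequality, a given view occurs more than $2N/g$ times on a given side with probability at most $g/N$. Since $2g^2/N\le1/2$, at least half of the labelings are available.

Proposition 3 gives $\operatorname{sxc}(Q)\ge q^{N/32}$, and we may take $N=\Theta(n)$. ∎

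*Proof of Theorem 2.* For $w<\kappa$, Proposition 5 suffices. Otherwise, apply Proposition 4 with $m=\lfloor w/\kappa\rfloor$ and $\ell=\lfloor n/(\kappa m)\rfloor$. Since $\ell m^2\ge nw/(4\kappa^2)$, this gives $2^{\Omega(nw)}$. Take the larger of this bound and that of Proposition 5. ∎

**Remark 1.** Linear, weak and interval orders are each defined by forbidding one induced suborder. Only finitely many axioms of this form can yield extension complexity $2^{O(n)}$. Indeed, a forbidden order with ten or more elements has height or width at least four. The model then contains all orders of height at most three, or all orders of width at most three, and Theorem 1 or 2 applies.

### 4.3. The case of bounded dimension

Here we use the dimension bound itself. A fixed suborder, modeled on the standard example of Dushnik and Miller (1941), will force the $k$ linear orders to behave as $k$ separate scales.

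*Proof of Theorem 3.* Put $h=\lfloor k/2\rfloor$. Take $\frac14$-expanding lists $\pi_1,\dots,\pi_d$ on $[m]$ and $\rho_1,\dots,\rho_d$ on $[h]$. We apply Proposition 3 to their product, which has $d^2$ members and acts on $N=mh$ points. Identify the $g=q^{d^2}$ possible views with $0,\dots,g-1$, and put $G=3g-1$. We construct a face of $P_{\rm D}(k)$.

*Scales.* Introduce alternatives $p_{s,j}$ and $t_{s,j}$, for $s\in[k]$ and $0\le j\le G$. Require
$$p_{s,j}\ R\ t_{s',j'}\iff s\ne s'\ \text{ or }\ j<j'.$$
Write $R$ as an intersection of $k$ linear orders. For each $(s,j)$, one of them puts $t_{s,j}$ before $p_{s,j}$. No linear order can do so for two different values of $s$, since this would create a cycle. Each $s$ therefore uses exactly one of the orders. Call it $L_s$. In $L_s$ we have
$$t_{s,0}<p_{s,0}<t_{s,1}<p_{s,1}<\dots<t_{s,G}<p_{s,G}.$$

*Items.* Introduce *items* $l_i$, $r_i$ and $e_{i,\nu}$, for $i\in[m]$ and $\nu\in[d]$. Require each item $\iota$ to be below all the $t_{s,G}$. For $s'\ne s$, the order $L_{s'}$ has
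$$\iota<t_{s',G}<p_{s',G}<t_{s,j}.$$
Hence $\iota\,R\,t_{s,j}$ holds exactly when $\iota$ precedes $t_{s,j}$ in $L_s$. The indicators of the position of $\iota$ among the $t_{s,j}$ in $L_s$ are thus affine. Require it to lie between $t_{s,3a}$ and $t_{s,3a+1}$ for some $a=a_s(\iota)\in\{0,\dots,g-1\}$.

*Probes.* Consider each pair $(s,s')$ with $s\in[h]$ and $s'=h+\rho_\mu(s)$ for some $\mu$. For all $0\le b,b'<g$, introduce an alternative $o=o(s,s',b,b')$. Require it to be

- above $p_{s,3b+1}$ and $p_{s',3b'+1}$;
- above $p_{s'',G}$ for all $s''\notin\{s,s'\}$;
- above neither $p_{s,3b+2}$ nor $p_{s',3b'+2}$.

In every order $L_{s''}$ with $s''\ne s$, we have $p_{s,3b+2}<t_{s'',0}<o$. The last requirement therefore forces $o$ to precede $p_{s,3b+2}$ in $L_s$. So an item $\iota$ precedes $o$ in $L_s$ exactly when $a_s(\iota)\le b$. The same reasoning applies to $s'$, and in the remaining orders every item precedes $o$. Consequently,
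$$x_{\iota o}=[a_s(\iota)\le b]\,[a_{s'}(\iota)\le b'].$$
These products span all functions of the pair $(a_s(\iota),a_{s'}(\iota))$. Every such function is therefore affine on the current face.

*Consistency.* Require $e_{i,\nu}$ to be below $l_i$ and below $r_{\pi_\nu(i)}$. Its values are then at most theirs on every scale, so we may further require
$$a_s(e_{i,\nu})=a_s(l_i),\qquad a_{h+s}(e_{i,\nu})=a_{h+s}(r_{\pi_\nu(i)})\qquad(s\in[h]).$$
Finally, use the probes to require that the views $a_s(e_{i,\nu})$ and $a_{h+\rho_\mu(s)}(e_{i,\nu})$ agree in coordinate $(\nu,\mu)$.

On the resulting face, $a_s(l_i)$ and $a_{h+s}(r_i)$ are the views of the left and right copies of $(i,s)$ in a labeling. Their indicators are affine.

*Every labeling occurs.* Given a labeling, assign the values just prescribed, and set all other values $a_s(\iota)$ to $g-1$. Define utilities as follows.

- On scale $s$, give $t_{s,j}$ utility $2j$ and $p_{s,j}$ utility $2j+1$. On all other scales, give them $+\infty$ and $-\infty$, respectively.
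- Give $o(s,s',b,b')$ utility $6b+4$ on scale $s$, utility $6b'+4$ on scale $s'$, and $+\infty$ elsewhere.
- On scale $s$, give an item $\iota$ utility $6a_s(\iota)+\frac13$ if it is some $e_{i,\nu}$, and $6a_s(\iota)+\frac23$ otherwise.

Break ties arbitrarily. The intersection of the $k$ resulting linear orders satisfies all the requirements.

*Size.* We have used at most $(d+2)m+(d+6)kg^2$ alternatives. Take $m=\lfloor n/(2d+4)\rfloor$, and take the largest $q$ for which $(d+6)kg^2\le n/2$. If $n/k$ exceeds a suitable absolute constant, Proposition 3 gives
$$\operatorname{sxc}(P^n_{\rm D}(k))\ge q^{mh/32}=2^{\Omega(kn\log(2n/k))}.$$

Otherwise $k=\Omega(n)$. Every partial order on $k$ elements has dimension at most $k$, so $P^n_{\rm D}(k)$ projects onto $P^k_{\rm PO}$. Theorem 1 completes the proof. ∎

## 5. Interface between the Lower Bounds and Statistics

Davis-Stober et al. (2018) compute maximum likelihood estimates and Bayes factors through convex programs. Their feasible region is an extended formulation of the model, and the data enter only through the objective function.

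Theorem 1 shows that a program of this kind for transitivity alone needs $2^{\Omega(n^2)}$ inequalities. Semidefinite constraints do not remove the difficulty. Neither does admitting all choice probabilities within $10^{-4}$ of the model. Theorem 3 shows that size $2^{O(n)}$ is lost as soon as one passes from one utility function to two.

These statements are asymptotic. Our constant $c$ is extremely small, and the bounds say nothing about the handful of alternatives in a typical experiment. They also concern formulations fixed before the data are seen. They are not lower bounds on the running time of adaptive methods such as column generation.

## 6. Optimality

By (1), the upper bounds in the last three rows of Table 1 follow from counting. There are at most $2^{n^2}$ relations, and at most $(n!)^k$ orders of dimension at most $k$.

An order of width at most $w$ splits into at most $w$ chains, by Dilworth's theorem. The chains can be chosen in at most $2^nn!$ ways. The relations from a chain of size $a$ to a chain of size $b$ form a staircase, for which there are at most $2^{a+b}$ choices. The total is at most $n!\,2^{n+2wn}$ (compare Brightwell and Goodall, 1996).

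It remains to show that the three thresholds are sharp. Dimension one is the case of linear orders, treated by Davis-Stober et al. (2018). The other two cases also admit network flow formulations.

**Proposition 6.** *We have $\operatorname{xc}(P^n_{\rm H}(2))=O(n^22^n)$ and $\operatorname{xc}(P^n_{\rm W}(2))\le2^{O(n\log\log n)}$.*

*Proof.* The flow polytope of an acyclic network has one inequality per arc, and its vertices are the source–sink paths. It suffices to build networks whose paths map linearly onto the characteristic vectors of the required orders.

An order of height at most two is an arbitrary subset of $A\times(S\setminus A)$ for some $A\subseteq S$. Let a path choose $A$, and then one of two arcs for each pair in this product. This proves the first bound.

For width two, we may add a top alternative and project it away afterwards. So it is enough to treat orders with a greatest element. Each of these arises by assigning the alternatives bijectively to the positions of a *template*. A template consists of two chains, the first containing the greatest element. There are $2^{O(n)}$ templates. We build one network for each and join the networks in parallel.

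A *cut* is an initial segment of one of the chains. For a cut $c$, let $c^-$ and $c^+$ be the preceding and following cuts, when they exist. Let $\theta(c)$ be the cut of the other chain formed by the positions below some position of $c$. The map $\theta$ is monotone, and $\theta(\theta(c))\subsetneq c$ when $c$ is nonempty. The sets of alternatives assigned to $c$, $c^-$ and $\theta(c)$ determine the top alternative of $c$ and everything below it.

We seek a sequence of *bags*, that is, sets of cuts, with three properties:

- the full and empty cuts are in every bag;
- each cut occurs in consecutive bags;
- for each nonempty cut $c$, some bag contains $c$, $c^-$ and $\theta(c)$.

Given such a sequence, take one layer of nodes per bag. A node assigns sets of alternatives to the cuts in its bag, consistently with some bijection. Join nodes of successive layers when they agree on their common cuts. A path through all layers assigns nested sets of the correct sizes to all cuts, and so defines a bijection. The characteristic vector is a sum of contributions from the nodes visited, with one designated bag for each nonempty cut.

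To construct the bags, let $c_0$ be the whole first chain and put $c_{s+1}=\theta(c_s)$. Then $c_1$ is the whole second chain. For $0\le s\le2n$, let $I_s$ be the interval of cuts from $c_{s+2}$ to $c_s$. We have $\theta(I_s)\subseteq I_{s+1}$, and the lengths of the intervals add up to $n$. Call an interval *long* if its length exceeds $n/\log n$, and *short* otherwise. At most $\log n$ intervals are long. Add an empty short interval $I_{-1}$.

Use one *phase* for each two successive short intervals $I_s,I_{s'}$. Throughout the phase, keep in the bag all of $I_s\cup I_{s'}$ and the endpoints of the long intervals in between. Also keep one cursor $p_u$ in each of these long intervals $I_u$, starting at its lower end.

A cursor that has not reached its upper end is *ready* if $u=s'-1$ or $p_{u+1}=\theta(p_u^+)$. Repeatedly advance the first ready cursor by one step, creating a bag that contains both its old and its new position. This rule preserves $p_{u+1}\subseteq\theta(p_u^+)$ for all unfinished cursors with $u<s'-1$. The last unfinished cursor is therefore always ready, and every cursor traverses its interval. A phase without long intervals has a single bag.

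If $c^-$ and $c$ lie in a long interval, they share a bag with $\theta(c)$ when the cursor moves to $c$. If they lie in a short interval, they do so during the phase that begins with it. Each cut occurs in consecutive bags. For a common endpoint of $I_s$ and $I_{s+2}$, this holds because every phase involves at least two consecutive indices.

There are $O(n)$ bags. Each divides the positions into $O(\log n)$ parts and at most $2n/\log n$ further singletons. Its layer has at most
$$(O(\log n))^n\,n^{2n/\log n}=2^{O(n\log\log n)}$$
nodes, and the number of arcs obeys a bound of the same form. ∎

## 7. Conclusions and Discussion

For the partial order polytope, every extended formulation has size at least a fixed positive power of the number of vertices. The same is true under any height bound of at least three, any width bound of at least three, and any dimension bound between two and $n^{1-\delta}$. Immediately below each threshold, network flows achieve a superpolynomial saving. The small formulations known for linear, weak and interval orders therefore rest on assumptions well beyond transitivity.

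Several questions remain.

- Theorem 3 is tight for $k\le n^{1-\delta}$ and for $k=\Omega(n)$. In between, the logarithm of the extension complexity lies between $\Omega(kn\log(2n/k))$ and $O(\min\{kn\log n,n^2\})$, and we have not closed this gap.
- We have not determined the exact order of growth for width two.
- We have not determined the constant in the exponent for the partial order polytope.
- For applications, it would be useful to know how large the tolerance in Theorem 1 must be before formulations of size $2^{O(n)}$ become possible.
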